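# Max-plus statistical leverage scores under arbitrary phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-plus statistical leverage scores of an $n\times d$ complex matrix depend only on the moduli of its entries. They have been proposed as an approximation to the true scores, valid unless the phases fall in a small "nasty" set. We ask whether, for given moduli, there are *any* phases that make the approximation right. For a single row there always are, up to polynomial factors. For all rows together there need not be: we construct moduli for which every choice of phases leaves 99% of the scores underestimated by a factor $n^{c\ln n/\ln\ln n}$. For real matrices an exponential error can be unavoidable. We also show that the extreme values of a score over all phases are given by two convex quadratic programs, and we find the extreme exponents of the scores of non-generic matrices of Puiseux series.

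## 1 Introduction

For a nonzero matrix $A\in\mathbb C^{n\times d}$, the *statistical leverage score* of row $i$ is

$$p_i(A)=\max_{Ax\neq0}\frac{|(Ax)_i|^2}{\|Ax\|^2},\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Hook [7] proposed approximating these scores by solving an optimal assignment problem on the moduli $|a_{ij}|$. He proved that the resulting *max-plus scores* give the exact exponents for generic matrices of Puiseux series. For fixed matrices he offered them as a heuristic. On the evidence of experiments, he suggested that it fails only on a set of "nasty" matrices of small measure, from which one can escape by perturbing the phases.

In this paper we fix the moduli, let the phases be arbitrary, and ask whether such an escape always exists.

In Section 2 we show that it does for any one row, up to factors linear in the dimensions. We also compute the largest and smallest values that a score can take. Section 3 contains our main result, Theorem 3.3: for some moduli *every* matrix is nasty, by a superpolynomial factor and in 99% of its rows. In Section 4 we determine the extreme exponents of the scores of a matrix of Puiseux series, with no genericity assumption. It follows that deciding whether Hook's assumption is needed, for given valuations, is equivalent to solving mean payoff games. Section 5 gives an algorithm for upper bounds that hold for all phases.

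### 1.1 Quick review of max-plus statistical leverage scores

Write $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$. For $\mathcal A=(\alpha_{ij})\in\mathbb R_{\max}^{n\times d}$ with $n\ge d$, set $(\mathcal A\otimes x)_i=\max_j(\alpha_{ij}+x_j)$. An *assignment* is an injection $\phi$ from columns to rows, with weight $\sum_j\alpha_{\phi(j)j}$. Let $\operatorname{perm}(\mathcal A)$ be the largest weight of an assignment, which we always assume finite. Let $\operatorname{perm}(\mathcal A,i)$ be the largest weight of one that uses row $i$. The *max-plus statistical leverage scores* are

$$\mathfrak p_i(\mathcal A)=2\big(\operatorname{perm}(\mathcal A,i)-\operatorname{perm}(\mathcal A)\big).$$

For a nonnegative matrix $W=(w_{ij})$ put

$$m_i=10^{\mathfrak p_i(\log_{10}W)},\qquad \sigma_i=\frac{m_i}{\sum_km_k}.$$

Heuristic 1.2 of [7] predicts $p_i(A)\approx d\sigma_i$ when $A$ has rank $d$ and $|A|=W$. Since $d\le\sum_km_k\le n$, we have $m_i/n\le\sigma_i\le m_i/d$. In particular, if $m_i$ underestimates a score then the heuristic does so at least as badly.

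**Example 1.1.** The matrices

$$W_1=\begin{bmatrix}1000&1000\\1&100\\10&1\end{bmatrix},\qquad W_2=\begin{bmatrix}1000&1000\\1&100\\10&10\end{bmatrix}$$

are taken from [7]. Both have $m=(1,1,10^{-2})$. With random phases, Hook observed that the third score stays in a narrow band for $W_1$ and has a lower tail for $W_2$. We find the exact ranges in Example 2.1.

### 1.2 Equimodular matrices

The *equimodular class* of $W$ is $\Omega(W)=\{A\in\mathbb C^{n\times d}:|A|=W\}$. Camion and Hoffman [2] characterized the square classes that contain no singular matrix. Goucha and Gouveia [5] treated rectangular classes and showed that a rank deficient member can be detected by linear programming. Their polygon argument is the starting point of Section 2. Its counterpart for Puiseux series is the lifting of a tropical linear dependence, as in [4], which we use in Section 4 together with the game reductions of [1, 6].

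These arguments choose phases to suit one vector. Section 3 concerns many vectors at once and needs a different method. Inverses of random triangular matrices are known to grow exponentially [12], but here the phases may be chosen, knowing the whole matrix, to prevent growth. We use standard covering arguments and a small-ball condition in the spirit of Mendelson [9]. The main step is to show that this condition survives a sequence of sparse linear maps, whatever their phases.

Throughout, $|\cdot|$ and inequalities between vectors are taken entrywise, $\circ$ is the entrywise product, and $e_j$ is a coordinate vector.

## 2 The range of a single leverage score

Let $p_i^-$ and $p_i^+$ be the infimum and supremum of $p_i$ over $\Omega(W)$. Define $o_i^\pm$ in the same way from the odds $o_i=p_i/(1-p_i)\in[0,\infty]$. With $\min\emptyset=\infty$, we have

$$\frac1{o_i(A)}=\min\Big\{\sum_{k\ne i}|(Ax)_k|^2:(Ax)_i=1\Big\},\qquad o_i(A)=\min\Big\{\sum_{k\ne i}|y_k|^2:y^TA=0,\ y_i=1\Big\}.\tag{2}$$

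The first formula rearranges (1). It says that $o_i$ is the squared norm of the functional $((Ax)_k)_{k\neq i}\mapsto(Ax)_i$, and the second is the usual dual expression for that norm (compare [3]).

For a nonnegative vector $u$, set

$$\ell(u)=\max\Big\{0,\ 2\max_ju_j-\sum_ju_j\Big\}.$$

Note that $\ell(u)\le\max_ju_j$, and that $\ell(u)=0$ if the largest entry occurs twice.

**Lemma 2.1** (see [5], Section 4). *The sums $\sum_j\xi_ju_j$ with all $|\xi_j|=1$ fill the annulus $\ell(u)\le|z|\le\sum_ju_j$.*

This restates the fact that a list of lengths forms a closed polygon exactly when none exceeds the sum of the others.

**Theorem 2.2.** *The extreme values $o_i^\pm$ are attained, and*

$$1/o_i^+=\min\Big\{\sum_{k\ne i}\ell(W_{k\cdot}\circ x)^2:\ x\ge0,\ (Wx)_i=1\Big\},\tag{3}$$

$$o_i^-=\min\Big\{\sum_{k\ne i}y_k^2:\ y\ge0,\ y_i=1,\ \ell(W_{\cdot j}\circ y)=0\text{ for all }j\Big\}.\tag{4}$$

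*For rational $W$, both can be computed exactly in polynomial time.*

*Proof.* Suppose $A\in\Omega(W)$ and $(Ax)_i=1$. Then $t=(W|x|)_i\ge1$ and $|(Ax)_k|\ge\ell(W_{k\cdot}\circ|x|)$. So $|x|/t$ is feasible in (3), with no larger objective. Conversely, given $x$ feasible in (3), Lemma 2.1 lets us choose phases separately in each row so that $(Ax)_i=1$ and $|(Ax)_k|=\ell(W_{k\cdot}\circ x)$ for $k\ne i$.

If $y^TA=0$ and $y_i=1$, then $|y|$ is feasible in (4). Conversely, given $y$ feasible in (4), we can choose phases separately in each column so that $y^TA=0$. Both formulas now follow from (2).

The constraints in (4) are the linear inequalities $2w_{kj}y_k\le(y^TW)_j$. In (3) we may minimize $\sum_{k\neq i} t_k^2$ over new variables with $t_k\ge0$ and $t_k\ge2w_{kj}x_j-(Wx)_k$. Thus both are convex quadratic programs. When feasible they attain their minima, and they can be solved exactly in polynomial time [8]. $\square$

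To compare this range with $m_i$, permute the rows so that the identity is an optimal assignment, and scale the columns so that $w_{jj}=1$. Column scaling changes neither $p$ nor $m$. Form the graph on $\{1,\dots,d\}$ with an edge $j\to l$ of weight $w_{jl}$ for $j\ne l$. The weight of a walk is the product of its edge weights, and the empty walk has weight one. By optimality no cycle has weight greater than one. Let $\kappa_{jl}$ be the largest weight of a walk from $j$ to $l$.

**Lemma 2.3** ([7], Theorem 3.6 and Section 4). *We have $m_i=1$ for $i\le d$, and $\sqrt{m_i}=\max_{j,l}w_{ij}\kappa_{jl}$ for $i>d$.*

Here row $i$ takes column $j$, the displaced rows move along the walk, and row $l$ drops out.

**Theorem 2.4.**

**a)** *Some $A\in\Omega(W)$ satisfies $p_i(A)\ge\sigma_i$ for all $i$.*

**b)** *For each $i$, some $A\in\Omega(W)$ of rank $d$ satisfies $\sigma_i/2\le p_i(A)\le d\,m_i$.*

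*Proof.* **a)** Put $x_j=\max_l\kappa_{jl}$, so that

$$x_j=\max\Big\{1,\ \max_{l\ne j}w_{jl}x_l\Big\}.\tag{5}$$

For $k\le d$, the largest entry of $W_{k\cdot}\circ x$ is $x_k\ge1$, and it either equals one or occurs twice. For $k>d$, the largest entry is $\sqrt{m_k}$. In every case $\sqrt{m_k}$ lies in the annulus of Lemma 2.1. We can therefore choose phases with $|(Ax)_k|^2=m_k$ for all $k$, and (1) gives the result.

**b)** Let $U\subset\Omega(W)$ be the set where the top $d\times d$ block is nonsingular. The determinant of this block is a nonzero trigonometric polynomial in the phases, so $U$ is open and has full measure.

The set $U$ is also connected. For almost every pair $A,A'$, all the matrices obtained by changing $A$ into $A'$ one entry at a time lie in $U$. Two consecutive ones lie on a circle on which the determinant, being affine in each entry, vanishes at most once. So almost every pair lies in a common component. Components have positive measure, so there is only one.

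Now $p_i$ is continuous on $U$. Perturbing the matrix from a), while keeping the same $x$, gives a point of $U$ with $p_i\ge\sigma_i/2$. It remains to find a point of $U$ with $p_i\le d\,m_i$. We may assume $i>d$.

Put $y_i=1$ and $y_l=\max_jw_{ij}\kappa_{jl}$ for $l\le d$, and let the other entries of $y$ be zero. Then $y_l\le\sqrt{m_i}$ and $y_l=\max_{k\ne l}y_kw_{kl}$ for $l\le d$. Choose a tree of maximum weight paths from $i$. It gives each $l\le d$ with $y_l>0$ a parent $\pi(l)$ satisfying $y_{\pi(l)}w_{\pi(l)l}=y_l$. Let

$$C_l=\{a\in\mathbb C^n:|a|=W_{\cdot l},\ y^Ta=0\}.$$

If $y_l=0$, the last condition is vacuous and the span of $C_l$ contains $e_l$.

If $y_l>0$, give the terms $y_kw_{kl}$ with $k\ne l,\pi(l)$ phases such that their sum has modulus at most $y_l$. This sum is cancelled by two distinct numbers of modulus $y_l$, which can serve as terms $l$ and $\pi(l)$ in either order. Subtracting the two resulting elements of $C_l$ shows that its span contains $e_l/y_l-e_{\pi(l)}/y_{\pi(l)}$.

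With parents ordered before children, these $d$ vectors have a triangular top block with nonzero diagonal. The determinant is multilinear, so some $A$ with $A_{\cdot l}\in C_l$ for all $l$ lies in $U$. By (2) it has $p_i\le o_i\le\sum_{l\le d}y_l^2\le d\,m_i$. $\square$

Part a) is an equality when $d=1$. The factor $d$ in b) is sharp, as is seen by appending a row of equal small entries to the identity matrix.

The theorem gives $p_i^+\ge\sigma_i$ and $p_i^-\le d\,m_i$. So whenever the moduli approximately determine a score, the max-plus score finds it.

**Corollary 2.5.** *If $p_i^+\le\lambda p_i^-$ with $\lambda\geq1$, then $\sigma_i/\lambda\le p_i(A)\le\lambda d\,m_i$ for every $A\in\Omega(W)$.*

**Example 2.1.** For both matrices of Example 1.1 the first two rows are independent for all phases, so the vector $y$ in (2) is unique when $i=3$. For $W_1$ its possible moduli satisfy $|1000y_1-10|\le y_2$ and $|1000y_1-100y_2|\le1$. The extremes occur at $y_2=9/101$ and $y_2=1/9$, and to four decimal places

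$$[p_3^-,p_3^+]=[0.0080,\ 0.0123].$$

The same calculation for $W_2$ gives $[0.0001,\ 0.0393]$.

## 3 Moduli for which every matrix is nasty

The matrix in Theorem 2.4 b) depends on $i$. We now show that this cannot be avoided, even if the factor $d$ is replaced by any polynomial in $n$.

The construction is a layered triangular system in which each unknown is a sum of at most $k$ unknowns from the previous layer, with coefficients of modulus one. Max-plus algebra predicts no growth in such a system. We show that every layer multiplies the size of the solution operator by a power of $k$, whatever the coefficients.

In this section $q=2^{-201}$, and $k=100h$ for a sufficiently large integer $h$. Call a sequence $v_1,\dots,v_N\in\mathbb C^r$ *$(s,\gamma)$-spread* if, for every subspace $F$ of dimension at most $s$,

$$\#\{j:\operatorname{dist}(v_j,F)\le\gamma\}\le qN.$$

For $S\subset\{1,\dots,N\}$, write

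$$\mu_v(S)=\min_{|\xi_j|=1}\Big\|\sum_{j\in S}\xi_jv_j\Big\|.$$

**Lemma 3.1.** *Let $N\ge2k$ and let $v_1,\dots,v_N$ be $(k,1)$-spread. Draw $j_1,\dots,j_k$ uniformly without replacement, and form $S$ by keeping each independently with probability $1/2$. Then*

$$\mathbb P\big\{\mu_v(S)\le2^{-55}\sqrt k\big\}\le2^{1-k/2}.$$

*Proof.* **i)** We first show that $B=[v_{j_1},\dots,v_{j_k}]$ has few small singular values.

Fix $I\subset\{1,\dots,k\}$ with $|I|\le k-h$ and condition on $(j_a)_{a\in I}$. Reveal the other columns in turn. Each lies within distance one of the span of the columns in $I$ with conditional probability at most $qN/(N-k)\le2^{-200}$. So all of them do with probability at most $2^{-200h}=2^{-2k}$. Outside an event of probability $2^{-k}$, therefore, every such $I$ can be extended by a column at distance greater than one from its span. Assume this from now on.

Let $D_s$ be the largest $s\times s$ principal minor of $B^*B$. Extending a maximizing set of columns shows that

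$$1=D_0\le D_1\le\dots\le D_{k-h}.$$

Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $B^*B$. Then

$$D_s\le\lambda_1\cdots\lambda_s\le2^kD_s.$$

The first inequality follows from interlacing. The second holds because the principal minors of order $s$ sum to the $s$th elementary symmetric function of the eigenvalues. Hence

$$\lambda_{k-2h}^{\,h}\ge\prod_{s=k-2h+1}^{k-h}\lambda_s\ge\frac{D_{k-h}}{2^kD_{k-2h}}\ge2^{-k},$$

and $\lambda_{k-2h}\ge2^{-100}$. If $Z\subset\mathbb C^k$ is the span of the last $2h$ eigenvectors, then

$$\|Bz\|\ge2^{-50}\operatorname{dist}(z,Z)\quad\text{for all }z\in\mathbb C^k.\tag{6}$$

**ii)** Call $\omega\in\{0,1\}^k$ *bad* if some $z$ with $|z|=\omega$ has $\operatorname{dist}(z,Z)\le\sqrt k/20$. We count the bad vectors.

The ball of radius $\sqrt k$ in $Z\cong\mathbb R^{4h}$ has a $\sqrt k/20$-net with at most $41^{4h}\le2^{k/4}$ points. Every bad $\omega$ lies within $\sqrt k/10$ of $|y|$ for some net point $y$. Two vectors $\omega$ associated with the same $y$ differ in at most $k/25$ positions. So each $y$ accounts for at most $(25e)^{k/25}\le2^{k/4}$ of them, and there are at most $2^{k/2}$ bad vectors.

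The indicator vector of the kept columns is uniform on $\{0,1\}^k$ and independent of $B$. It is bad with probability at most $2^{-k/2}$. When it is not bad, (6) gives $\mu_v(S)>2^{-50}\sqrt k/20>2^{-55}\sqrt k$. $\square$

The failure probability is small enough that one family of sets can serve for all spread sequences.

**Lemma 3.2.** *Let $N\ge2k$, $R\ge1$ and*

$$N'\ge\frac{9r\log_2(5Rk)}{qk}\,N.\tag{7}$$

*There are sets $S_1,\dots,S_{N'}\subset\{1,\dots,N\}$, each of size at most $k$, with the following property. For every $(k,1)$-spread sequence $v_1,\dots,v_N\in\mathbb C^r$ with all $\|v_j\|\le R$, we have $\mu_v(S_u)>k^{1/3}$ for all but at most $qN'$ indices $u$.*

*Proof.* Cover the ball of radius $R$ in $\mathbb C^r$ by at most $(5Rk)^{2r}$ sets of diameter at most $1/k$. From each $N$-fold product of these sets that contains a sequence as in the statement, choose one such sequence as a representative. By (7) there are at most $2^{2qkN'/9}$ representatives.

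Draw the sets $S_u$ independently as in Lemma 3.1. For a fixed representative $v$, the probability that more than $qN'$ of them have $\mu_v(S_u)\le2^{-55}\sqrt k$ is at most

$$2^{N'}2^{(1-k/2)qN'}\le2^{-qkN'/4},$$

since $k$ is large. As $2/9<1/4$, some choice of the sets works for every representative.

Replacing a sequence by its representative changes each $\mu_v(S_u)$ by at most one. Finally, $2^{-55}\sqrt k-1>k^{1/3}$ for large $k$. $\square$

**Theorem 3.3.** *There are nonnegative matrices $W\in\mathbb R^{n\times d}$, with $n$ arbitrarily large, such that every $A\in\Omega(W)$ has rank $d$ and satisfies*

$$p_i(A)\ge n^{\ln n/(50\ln\ln n)}\,m_i>0$$

*for at least $0.99n$ rows $i$.*

*Proof.* **i) The moduli.** Set

$$T=\Big\lfloor\frac{\ln k}{\ln\ln k}\Big\rfloor,\quad K=\lceil\ln^3k\rceil,\quad r=\frac{2Tk}q,\quad R=2k^T,\quad N_t=K^tr.$$

The factor multiplying $N$ in (7) is $O(T^2\ln k)=o(K)$. So for large $k$, Lemma 3.2 applies with $N=N_{t-1}$ and $N'=N_t$. Take disjoint sets $L_0,\dots,L_T$ with $|L_t|=N_t$. For $t\ge1$, use the lemma to give each $u\in L_t$ a set $S_u\subset L_{t-1}$.

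The columns of $W$, and also its first $d$ rows, are indexed by $L_0\cup\dots\cup L_T$. Row $u$ has a one in column $u$, ones in the columns of $S_u$ if $u\notin L_0$, and zeros elsewhere. For each $u\in L_T$ append 400 *probe rows* equal to $\eta e_u^T$, where

$$n=d+400N_T,\qquad\eta^2=\frac1{nk^{2T}}.$$

All entries are at most one, so the identity is an optimal assignment. A probe row can replace row $u$, so it has $m_i=\eta^2$.

**ii) Growth.** Let $A\in\Omega(W)$. Its top block is triangular with nonzero diagonal, so $A$ has rank $d$. Multiplying rows by numbers of modulus one does not change the scores, and we may assume $a_{uu}=1$. Define vectors in $\mathbb C^{L_0}=\mathbb C^r$ by

$$v_u=e_u\quad(u\in L_0),\qquad v_u=-\sum_{j\in S_u}a_{uj}v_j\quad(u\notin L_0).\tag{8}$$

Clearly $\|v_u\|\le k^T$. With $\gamma_t=k^{t/3}/2$, we claim that

$$(v_u)_{u\in L_t}\text{ is }\big((T-t)k,\ \gamma_t\big)\text{-spread for }t=0,\dots,T.\tag{9}$$

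Let $t=0$ and $\dim F\le Tk$. The squared norms of the projections of the $e_u$ onto $F$ sum to $\dim F$. Each $e_u$ within distance $1/2$ of $F$ contributes at least $3/4$. So there are at most $4Tk/3\le qN_0$ such vectors.

Suppose (9) holds for some $t<T$. Let $\dim F\le(T-t-1)k$, and let $P$ be the orthogonal projection onto $F^\perp$. For every subspace $F'$ of dimension at most $k$,

$$\operatorname{dist}(Pv_j,F')\ge\operatorname{dist}(v_j,F+F'),\qquad\dim(F+F')\le(T-t)k.$$

Thus $(Pv_j/\gamma_t)_{j\in L_t}$ is $(k,1)$-spread, and its norms are at most $R$. Lemma 3.2 holds for every such sequence, so it does not matter that this one depends on $A$ and $F$. Together with (8), it gives

$$\operatorname{dist}(v_u,F)=\|Pv_u\|>k^{1/3}\gamma_t=\gamma_{t+1}$$

for all but at most $qN_{t+1}$ elements $u\in L_{t+1}$. This proves (9).

**iii) The scores.** Taking $t=T$ and $F=0$ in (9), at least $(1-q)N_T$ elements $u\in L_T$ have $\|v_u\|>k^{T/3}/2$. For such a $u$, define $x\in\mathbb C^d$ by $x_j=v_u^*v_j/\|v_u\|$.

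The rows in $L_0$ contribute exactly one to $\|Ax\|^2$. The other rows of the top block contribute zero, by (8). The probe rows contribute at most $n\eta^2k^{2T}=1$. Since $x_u=\|v_u\|$, each probe row $i$ attached to $u$ has

$$p_i(A)\ge\tfrac12\eta^2\|v_u\|^2\ge\tfrac18k^{2T/3}m_i.\tag{10}$$

Since $d\le2N_T$, these rows make up a fraction at least $400(1-q)/402>0.99$ of all rows.

Finally, $K^T\le k^{3+o(1)}$ and $r=k^{1+o(1)}$, so $k\le n\le k^5$ for large $k$. Therefore

$$\ln\big(k^{2T/3}/8\big)\ge\frac{\ln^2k}{2\ln\ln k}\ge\frac{\ln^2n}{50\ln\ln n}.\qquad\square$$

The zero entries of $W$ are not essential. The class $\Omega(W)$ is compact and consists of matrices of rank $d$. By continuity, replacing the zeros by a small enough positive number loses at most a factor of two in (10).

A real matrix has only finitely many choices of sign, and in that case layers of constant width suffice. The volume calculation below is the classical one for products of Gaussian matrices [10].

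**Theorem 3.4.** *There are a constant $c>0$ and nonnegative matrices $W\in\mathbb R^{n\times d}$, with $n$ arbitrarily large, such that every real $A\in\Omega(W)$ has a row with $p_i(A)\ge e^{cn}m_i>0$.*

*Proof.* Let $b=2^{80}$, let $T$ be large, and let $G_1,\dots,G_T$ be independent $b\times b$ matrices with independent standard real Gaussian entries. Use layers $L_0,\dots,L_T$ of size $b$. The top block of $W$ has unit diagonal, the block $|G_t|$ in rows $L_t$ and columns $L_{t-1}$, and zeros elsewhere. Append one probe row $\eta e_u^T$ for each $u\in L_T$, so that $n=b(T+2)$.

Fix sign matrices $\Sigma_t$. The matrices $H_t=\Sigma_t\circ G_t$ are again independent and Gaussian. Let $\Delta$ be the volume spanned by the first $b/2$ columns of $H=H_T\cdots H_1$. By rotation invariance and Gram–Schmidt, $\Delta$ is distributed as a product of $bT/2$ independent variables $\chi_\nu$, each with $\nu>b/2$. For $s=b/4$,

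$$\mathbb E\chi_\nu^{-s}=\prod_{j=1}^{s/2}\frac1{\nu-2j}\le(\sqrt b/2)^{-s}.$$

Markov's inequality gives

$$\mathbb P\big\{\Delta\le(2^{-17}\sqrt b)^{bT/2}\big\}\le2^{-16sbT/2}=2^{-2b^2T}.$$

There are $2^{b^2T}$ choices of signs. So with probability at least $1-2^{-b^2T}$, all of them give $\|H\|\ge\Delta^{2/b}\ge2^{23T}$.

Next consider the walks that start in $L_T$ in the graph of Lemma 2.3. The sum of the fourth powers of their weights has mean $b\sum_{t=0}^T(3b)^t\le2b(3b)^T$. For large $T$, with probability at least $1/2$ this sum is at most $(16b)^T$, and then every such walk has weight at most $2^{21T}$.

Fix $G_1,\dots,G_T$ with both properties, and then take $\eta$ sufficiently small. The identity is an optimal assignment, and every probe row has $0<m_i\le\eta^22^{42T}$.

For real $A\in\Omega(W)$, define $v_u$ as in (8), summing over the whole previous layer. The vectors with $u\in L_T$ are the rows of one of the products $H$. One of them has $\|v_u\|^2\ge2^{46T}/b$. As in (10), its probe row has $p_i(A)\ge\eta^2\|v_u\|^2/2\ge16^Tm_i/(2b)$. $\square$

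## 4 Asymptotics of non-generic matrices of Puiseux series

We work with Puiseux series that converge for small $z>0$. The *valuation* $V(\tilde f)$ is minus the lowest exponent of $\tilde f$, with $V(0)=-\infty$. As in [7] we consider matrices without zero entries. After replacing $z$ by a power of itself, we may assume that their valuations are integers.

A *lift* of $\mathcal A=(\alpha_{ij})\in\mathbb Z^{n\times d}$ is a matrix $\tilde A$, of any rank, with $V(\tilde A)=\mathcal A$. Its *exponents* are

$$\varepsilon_i(\tilde A)=\lim_{z\to0}\frac{\ln p_i(\tilde A(z))}{\ln(1/z)}.$$

Theorem 3.7 of [7] says that $\varepsilon(\tilde A)=\mathfrak p(\mathcal A)$ when the leading coefficients are generic. We determine the smallest and largest exponents $\varepsilon_i^\pm$ over all lifts.

**Lemma 4.1.** *For every lift the limit $\varepsilon_i$ exists, and the following hold.*

**a)** *Some $\tilde x$ has $V(\tilde A\tilde x)\le0$ and $V(\tilde A\tilde x)_i=\varepsilon_i/2$.*

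**b)** *If $\varepsilon_i<0$, some $\tilde y$ has $\tilde y^T\tilde A=0$, $\tilde y_i=1$ and $\max_{k\ne i}V(\tilde y_k)=\varepsilon_i/2$.*

*Proof.* Let the columns of $\tilde R$ be a basis of the column space of $\tilde A$. Choose a maximal minor of $\tilde R$ with the largest valuation, and change basis so that its rows $I$ form the identity matrix. By Cramer's rule $V(\tilde R)\le0$.

For small $z$, the matrices $\tilde R(z)$ and $\tilde A(z)$ have the same column space, and the singular values of $\tilde R(z)$ lie between one and a constant. So $p_i(\tilde A(z))$ is within a constant factor of $\|\tilde R_{i\cdot}(z)\|^2$, and $\varepsilon_i=2\max_jV(\tilde r_{ij})$. A column attaining this maximum gives a). If $\varepsilon_i<0$ then $i\notin I$, and row $i$ of the identity $\tilde A=\tilde R\tilde A_{I\cdot}$ gives b). $\square$

Define the max-plus polyhedra

$$\mathcal X=\Big\{x\in\mathbb R_{\max}^d:\ \alpha_{kj}+x_j\le\max\big\{0,\max_{l\ne j}(\alpha_{kl}+x_l)\big\}\text{ for all }k,j\Big\},$$

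$$\mathcal Y_i=\Big\{y\in\mathbb R_{\max}^n:\ y_i=0,\ \ y_k+\alpha_{kj}\le\max_{l\ne k}(y_l+\alpha_{lj})\text{ for all }k,j\Big\}.$$

**Theorem 4.2.** *The extreme exponents are attained, are even integers, and are given by*

$$\varepsilon_i^+=2\min\Big\{0,\ \sup_{x\in\mathcal X}(\mathcal A\otimes x)_i\Big\},\qquad\varepsilon_i^-=2\min\Big\{0,\ \inf_{y\in\mathcal Y_i}\max_{k\ne i}y_k\Big\}.$$

*A single lift attains $\varepsilon_i^+$ for all $i$.*

*Proof.* If one term in a sum has strictly larger valuation than the others, it determines the valuation of the sum. So the vectors in Lemma 4.1 satisfy $V(\tilde x)\in\mathcal X$ and $V(\tilde y)\in\mathcal Y_i$. Since also $V(\tilde A\tilde x)\le\mathcal A\otimes V(\tilde x)$, every exponent lies between the two stated values.

The set $\mathcal X$ is closed under entrywise maxima and under rounding up. It contains the finite vector $x^0$ with $x^0_j=-\max_k\alpha_{kj}$. Hence one integer vector $x\in\mathcal X$ maximizes $\min\{0,(\mathcal A\otimes x)_i\}$ for all $i$ at once.

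Set $\tilde x_j=z^{-x_j}$ and start from $\tilde a_{kj}=z^{-\alpha_{kj}}$. In each row with $(\mathcal A\otimes x)_k>0$, choose $j$ maximizing $\alpha_{kj}+x_j$ and replace $\tilde a_{kj}$ by

$$\Big(1-\sum_{l\ne j}\tilde a_{kl}\tilde x_l\Big)\Big/\tilde x_j.$$

The maximum is attained twice and the terms of the sum have positive coefficients, so the new entry still has valuation $\alpha_{kj}$. Now $V(\tilde A\tilde x)_k=\min\{0,(\mathcal A\otimes x)_k\}$ for every $k$. By (1), this lift attains all the upper values.

For the lower value we may assume that the infimum is negative. The constraint with $k=i$ shows that it is finite. Since $\mathcal Y_i$ is closed under rounding down, it is attained at some $y$ with entries in $\mathbb Z\cup\{-\infty\}$.

Set $\tilde y_k=z^{-y_k}$, read as zero when $y_k=-\infty$, and start again from $\tilde a_{kj}=z^{-\alpha_{kj}}$. In each column choose $k$ maximizing $y_k+\alpha_{kj}$ and replace $\tilde a_{kj}$ by $-\sum_{l\ne k}\tilde y_l\tilde a_{lj}/\tilde y_k$. As before this is a lift, and $\tilde y^T\tilde A=0$. By (2) we have $p_i\le\sum_{k\ne i}|\tilde y_k(z)|^2$, so the lower value is attained. $\square$

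The upper formula puts both kinds of score from [7] in a common setting. We have $\mathcal X=\{x:x\le F(x)\}$, where

$$F_j(x)=\min_k\Big(-\alpha_{kj}+\max\big\{0,\max_{l\ne j}(\alpha_{kl}+x_l)\big\}\Big).$$

Evaluate $2\min\{0,\mathcal A\otimes x\}$ at the fixed points of $F$. The least fixed point, $x^0$, gives Hook's *naive* max-plus scores. With the normalization of Section 2, the logarithm of the vector in (5) is another fixed point, and it gives $\mathfrak p(\mathcal A)$. When $\mathcal X$ is bounded above, its greatest element is the greatest fixed point and gives $\varepsilon^+$.

**Example 4.1.** For $\mathcal A=\log_{10}W_1$, the greatest element of $\mathcal X$ is $(-2,-2)$ and an optimal point of $\mathcal Y_3$ is $(-2,-1,0)$. So every lift has $\varepsilon_3=-2$. This explains why genericity was not needed for that row in Example 3.2 of [7]. For $\log_{10}W_2$, the point $(-2,-\infty,0)$ is optimal in $\mathcal Y_3$, and $\varepsilon_3^-=-4$ while $\varepsilon_3^+=-2$.

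**Lemma 4.3** ([1], Problem 1.2; [6], Corollary 8). *Each of the following problems is polynomial time equivalent to deciding the winner of a mean payoff game.*

**a)** *Decide whether a finite system of max-plus affine inequalities, with coefficients in $\mathbb Z\cup\{-\infty\}$, has a solution over $\mathbb R_{\max}$.*

**b)** *Given an integer matrix $\mathcal B=(\beta_{kj})$, decide whether there is a finite vector $x$ for which $\max_j(\beta_{kj}+x_j)$ is attained at least twice in every row $k$.*

**Theorem 4.4.** *Deciding whether an integer matrix $\mathcal A$ has a lift with $\varepsilon(\tilde A)\ne\mathfrak p(\mathcal A)$ is polynomial time Turing equivalent to deciding the winner of a mean payoff game.*

*Proof.* By Theorem 4.2, such a lift exists exactly when one of the following holds for some $i$:

- $\mathfrak p_i<0$ and some $x\in\mathcal X$ has $(\mathcal A\otimes x)_i\ge\mathfrak p_i/2+1$;
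- some $y\in\mathcal Y_i$ has $y_k\le\mathfrak p_i/2-1$ for all $k\ne i$.

These are instances of Lemma 4.3 a).

Conversely, take an instance $\mathcal B\in\mathbb Z^{r\times s}$ of Lemma 4.3 b). Adding a constant and repeating rows, we may assume that $\mathcal B\ge0$ and $r>s$. Form the matrix with $n=r+2$ rows and $d=s+1$ columns

$$\mathcal A=\begin{bmatrix}\mathcal B&0\\-1\ \cdots\ -1&0\\-1\ \cdots\ -1&-1\end{bmatrix}.$$

An unassigned row can take over the last column at no loss, or at a loss of at most one if it is row $n$. An assignment using row $n$ gains at least one when that row is replaced by an unused row of $\mathcal B$. Hence $\mathfrak p(\mathcal A)=(0,\dots,0,-2)$. Taking $x=e_d$ in (1) shows that every lift has $\varepsilon\ge\mathfrak p$. So the question is whether $\varepsilon_n^+>-2$.

If $x'$ solves the instance, shift it so that $\max_jx'_j=1$. Then $(x',-\infty)\in\mathcal X$, and $\varepsilon_n^+=0$.

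If $\varepsilon_n^+>-2$, some $(x',x_d)\in\mathcal X$ has a positive entry. Put $\tau=\max_jx'_j$. Row $n-1$ gives $x_d\le\max\{0,\tau-1\}$, so $\tau>\max\{0,x_d\}$. In each row of $\mathcal B$ the largest term is at least $\tau$, and must therefore occur twice among the first $s$ columns. Replacing any entries $-\infty$ of $x'$ by sufficiently negative numbers gives a solution. $\square$

Any algorithm for mean payoff games, such as the quasipolynomial one announced in [11], can thus be used to test whether genericity is needed.

## 5 Sign-blind upper bound algorithm

The max-plus algorithm of [7] computes one vector of length $d$ and then obtains all $n$ scores from a matrix-vector product. Upper bounds valid for all phases can be found in the same way, using $d$ quadratic programs rather than the $n$ required by (3). For $x\ge0$, put

$$E(x)=\sum_{k=1}^n\ell(W_{k\cdot}\circ x)^2.$$

**Algorithm 1.** Given $W$, compute $u$ with $p(A)\le u$ for all $A\in\Omega(W)$.

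1. For $j=1,\dots,d$, set $\hat x_j=\big(\min\{E(x):x\ge0,\ x_j=1\}\big)^{-1/2}\in(0,\infty]$.
2. For $i=1,\dots,n$, set $u_i=\min\{1,(W\hat x)_i^2\}$, with $0\cdot\infty=0$.

**Theorem 5.1.** *The output satisfies $p_i^+\le u_i\le(d+1)p_i^+$ for all $i$.*

*Proof.* If $A\in\Omega(W)$ and $\|Ax\|=1$, then $E(|x|)\le1$. By homogeneity $|x|\le\hat x$, so $|(Ax)_i|\le(W\hat x)_i$. This gives the first inequality.

For the second, take any finite vector $y$ with $0<y\le\hat x$. Choose $x^{(j)}\ge0$ with $x^{(j)}_j=y_j$ and $E(x^{(j)})\le1$, and let $x$ be their entrywise maximum. The largest entry of $W_{k\cdot}\circ x$ also occurs in some $W_{k\cdot}\circ x^{(j)}$, whose other entries are no larger. Hence

$$\ell(W_{k\cdot}\circ x)\le\max_j\ell(W_{k\cdot}\circ x^{(j)}),$$

and $E(x)\le d$.

Choose phases that make $|(Ax)_i|$ as large as possible and every other $|(Ax)_k|$ as small as possible. With $s=(Wy)_i^2$, we obtain

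$$p_i^+\ge\frac s{s+d}\ge\frac{\min\{1,s\}}{d+1}.$$

Now let $y$ increase to $\hat x$. $\square$

Every upper bound that depends only on the moduli is at least $p_i^+$, so Algorithm 1 is optimal up to the factor $d+1$. It is intended for classes of matrices with unknown phases. We do not claim that it is faster than a QR decomposition of a single matrix.

## Conclusion

Each max-plus statistical leverage score is correct, up to polynomial factors, for some matrix with the given moduli. It is correct for all such matrices whenever the moduli determine that score up to polynomial factors, and this condition can be checked by convex quadratic programming. The scores need not be correct together, however. The nasty set can be a whole equimodular class, in which case no perturbation of the phases repairs the approximation.

The constants in Section 3 are very large, so these examples limit what can be proved in general and say little about matrices of practical size. We have not determined the true order of the unavoidable error for complex phases. Our layers have to widen in order to satisfy (7), and we do not know whether the factor in Theorem 3.3 can be raised to $\exp(n^c)$.
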